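# Sampling and Counting Monomial Detectors for Random Fixed-Distance Self Sets at Every Large Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** A negative selection algorithm can be simulated without generating its detectors if one can approximately count the consistent detectors that match an input string. For Boolean monomials, this is intractable in the worst case unless NP = RP. We show that it is tractable for dense random self sets. Fix $r\ge2$, and let the self set consist of $N$ random strings of length $L$ at Hamming distance $r$ from the input. For every $N$ between $d_0(r)L$ and $\binom Lr$, and for almost all such self sets, we give a fully polynomial almost uniform sampler and a fully polynomial randomized approximation scheme. The exponent of the runtime does not depend on $N$. Equivalently, we sample and approximately count the independent sets of random $r$-uniform hypergraphs, from large constant average degree up to the complete hypergraph. The same holds for the hard-core model at any fixed fugacity, with $d_0$ depending also on the fugacity.

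## 1 Introduction

The thymus removes young T cells that react to the body's own molecules. The survivors can signal an infection without ever having seen one. The *negative selection algorithm* (NSA) of Forrest et al. [1] turns this into a classifier. It draws $n$ random detectors among those that match no element of a *self set* $S$, and it labels an input $m$ as anomalous if one of them matches $m$.

Let $\mathcal D[S]$ be the set of detectors that match no element of $S$. The fraction of them that match $m$ is the *detector sampling distance* $\Delta(S,m)$ [2]. The NSA raises an alarm with probability $1-(1-\Delta(S,m))^n$, so a relative approximation of $\Delta$ suffices to simulate it even for exponentially large $n$. Textor [3] proposed to obtain such approximations by sampling, and proved that this succeeds for a specially constructed detector type where exact counting is #P-hard. He then asked about sampling for a natural type, the Boolean monomials.

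A monomial is a pattern in $\{0,1,*\}^L$. It matches the strings that agree with it outside the wildcards. A monomial matching $m$ is determined by its set $I$ of wildcard positions, and it matches a self string exactly when $I$ contains all positions where that string differs from $m$. Regard these difference sets as the edges of a hypergraph. The detectors to be sampled are then its *independent sets*, the vertex sets that contain no edge. Random mutants of $m$ at distance $r$ give a random $r$-uniform hypergraph.

## 2 Related Work and Our Contribution

Textor's question was whether a particular Markov chain on monomials mixes rapidly. In the worst case it does not, for a classical reason: on a complete bipartite graph, the chain can change sides only through the empty set. No other method is efficient in the worst case either, unless NP = RP [4]. The chain is the censored walk later studied by Ding and Mossel [5]. It is fast when a constant fraction of all sets is independent [5,6], but in our setting this fraction is exponentially small.

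For hypergraphs of maximum degree at most $c2^{r/2}$, rapid mixing was proved by Hermon, Sly and Zhang [7]. This degree bound is optimal up to a constant [8]. He, Wu and Yang [9] asked which densities are tractable for random monotone CNF formulas, which is our model.

There has been much recent progress on random instances of *fixed* average degree $d$. For the hard-core model on random graphs, rapid mixing is known at fugacity $O(1/\sqrt d)$ [10,11]. On random regular graphs, sampling now reaches the reconstruction threshold [12], and zero-freeness gives counting algorithms beyond uniqueness [13]. There are also samplers for colourings [14] and $k$-SAT [15]. For very dense random graphs, greedy estimators for the number of cliques were analysed in [16,17].

Self sets are usually much larger than the string length, so the degree should be allowed to grow with $L$. The instance then need not resemble a tree, and a runtime of the form $L^{C(d)}$ gives no polynomial bound. Our contribution is a single polynomial bound for all densities above a constant, for every fixed edge size and every accuracy. To our knowledge this is new even for graphs. We do not cover small constant degrees or locate a threshold in the fugacity, and our algorithm is not Textor's chain.

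Several ingredients are borrowed. The telescoping recursion follows Weitz [18] and its hypergraph form in [8]. The principle that centred errors add in mean square underlies the Kesten–Stigum criterion [19]. We estimate averages by multilevel Monte Carlo [20], nested as in multilevel Picard iteration [21]. The greedy sampler is in the spirit of [16]. What is new is an exactly centred recursion and the weighted norm in which it contracts at all large densities.

## 3 Our Approach

Let $Z_k(G)$ be the number of independent $k$-sets of a hypergraph $G$, and let $Z(G)=\sum_k\lambda^kZ_k(G)$. The *hard-core distribution* with fugacity $\lambda$ gives an independent set $I$ probability $\lambda^{|I|}/Z(G)$. For $\lambda=1$ it is uniform.

The usual recursion computes the occupation probability of a vertex from those of its neighbours. At high density it is unstable, because errors of equal sign accumulate. We therefore fix the size of the independent set. The occupation probabilities then have a known sum, and we shift our estimates so that their expectations have the same sum. Random edges now pick up errors of mean zero. Each level of the recursion reduces the error by a power of a parameter $s$ and multiplies the cost by another power of $s$. The density affects $s$ but not these powers.

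The recursion fails on a rare set of subproblems, which limits its accuracy. Whenever this limit matters, a greedy rejection sampler turns out to be fast enough.

**Theorem 1.** *Fix an integer $r\ge2$ and a rational $\lambda>0$. There are constants $d_0,C$ and a randomized algorithm with runtime $(L/\varepsilon)^C$ with the following property. Let $d_0L\le N\le\binom Lr$, and let $G$ be a uniformly random $r$-uniform hypergraph with $L$ vertices and $N$ edges. With probability $1-O(1/L)$ over $G$, simultaneously for all $\varepsilon\in(0,1/4]$, the algorithm on input $(G,\varepsilon)$*

1. *estimates $Z(G)$ within a factor $1\pm\varepsilon$ with probability at least $1-\varepsilon$, and*
2. *outputs a set whose law is within total variation distance $\varepsilon$ of the hard-core distribution.*

**Corollary 1.** *Fix $r\ge2$ and take $d_0$ for $\lambda=1$. Let $S$ be a uniformly random set of $N$ strings at distance $r$ from $m\in\{0,1\}^L$, where $d_0L\le N\le\binom Lr$. With probability $1-O(1/L)$ over $S$, the following can be done for monomials in time polynomial in $L$ and $1/\varepsilon$: sampling a consistent detector that matches $m$ within distance $\varepsilon$ of uniform, and approximating $\Delta(S,m)$ within a factor $1\pm\varepsilon$ with probability $1-\varepsilon$. The NSA's answer on $m$ can be simulated within distance $\varepsilon$ in time polynomial in $L$, $1/\varepsilon$ and $\log n$.*

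*Proof.* Theorem 1 gives the sampler and the numerator of $\Delta$. The denominator is at least $3^L-N2^L\ge3^L/2$ for large $L$, so it can be estimated by drawing uniform monomials. A relative error $\varepsilon$ in $\Delta$ changes $(1-\Delta)^n$ by $O(\varepsilon)$, uniformly in $n$. □

## 4 Proof of the Main Theorem

The constants in $\lesssim$, $\asymp$, $O$ and $\Omega$ depend only on $r$ and $\lambda$. We may assume that $L$ is large and that $\varepsilon$ is a power of two.

Choose a rational $p>0$ with $|1-e^{-p}-N/\binom Lr|\le L^{-3r}$. We work with the hypergraph $G$ in which the $r$-sets have independent Poisson multiplicities of mean $p$. It has exactly $N$ distinct edges with probability $\Omega(L^{-r})$, and in that case they are uniformly distributed. It thus suffices to show that its underlying simple hypergraph violates the conclusion with probability $O(L^{-r-1})$. Whenever the algorithm needs multiplicities, it draws them afresh from their conditional law.

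A vertex $v\notin I$ is *addable* to $I$ if $I\cup\{v\}$ is independent. Put

$$\psi(i)=p\binom i{r-1},\qquad \mu_i=(L-i)e^{-\psi(i)},\qquad z_k=\lambda^k\,\mathbb EZ_k(G).$$

Given that an $i$-set is independent, its number of addable vertices is binomial with mean $\mu_i$. Hence $z_{i+1}/z_i=\lambda\mu_i/(i+1)$, which decreases in $i$. Compute an integer $K\ge1$ with $\lambda\mu_{K-1}\ge K/3$ and $\lambda\mu_K\le(K+1)/2$. Set

$$\ell=\ln(L/K),\qquad \tau=K/\ell,\qquad z^*=\max_{k\le K}z_k,$$

and compute an integer $Q\in[K\ell^{-3/2},K\ell^{-3/2}+2]$.

We have $\psi(K-1)\le\ell+\ln(3\lambda)$ and $p\ge d_0L^{1-r}$. So $\ell$ exceeds any prescribed constant once $d_0$ is large, and we use this freely. Since $\psi(i)/i$ is nondecreasing, $\psi(i)\le(i+1)/\tau+O(1)$ for $i<K$. That is,

$$Le^{-\psi(i)}\gtrsim Ke^{(K-1-i)/\tau}\qquad(0\le i<K).\tag{1}$$

Let $g_0=\max\{Q,\lceil(r+2)\ln L\rceil\}$. Summing geometric series and using $\tau^2/K\le Q/\sqrt\ell$, we obtain for all $g\ge g_0$

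$$\sum_{i<K}\sqrt{6g/\mu_i}\le g/4,\qquad \sum_{i<K}\frac{g+K-i}{\mu_i}\lesssim g.\tag{2}$$

We also use the elementary bound

$$\prod_{i\ge0}\max\{1,x/(i+1)\}\le e^x\qquad(x\ge0).\tag{3}$$

**Lemma 1 (Lower Bounds).** *On an event $\mathcal G$ of probability at least $1-L^{-r-1}$, we have $Z(G)\ge e^{-O(g_0)}z^*$. If $\mu_{K-1}\ge24g_0$, then on $\mathcal G$ also*

$$Z_k(G)\ge e^{-g_0}\,\mathbb EZ_k(G),\qquad Z_{k-1}(G)\le12\lambda Z_k(G)\qquad(1\le k\le K).$$

*Proof.* Let $K'$ be the number of $i<K$ with $\mu_i\ge24g_0$. For $i<K'$, put $\delta_i=\sqrt{6g_0/\mu_i}\le1/2$. By Chernoff's bound, an independent $i$-set has fewer than $(1-\delta_i)\mu_i$ addable vertices with conditional probability at most $e^{-3g_0}$. Let $\mathcal G$ be the event that for each $i<K'$ there are at most $e^{-2g_0}\mathbb EZ_i$ such sets. Markov's inequality gives its probability.

On $\mathcal G$, the ratios $y_i=Z_i/\mathbb EZ_i$ satisfy $y_{i+1}\ge(1-\delta_i)(y_i-e^{-2g_0})$. By (2),

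$$y_k\ge e^{-g_0/2}-Le^{-2g_0}\ge e^{-g_0}\qquad(k\le K').$$

Consequently $y_{i+1}\ge y_i/4$ for $i<K'$. This gives the second claim. The first follows because (3) gives $z_k\le e^{24\lambda g_0}z_{K'}$ for $K'\le k\le K$. □

Put $c=6r+108$ and $g=\lceil r(c+1)\ln(L/\varepsilon)\rceil$. Step 1 treats the case $g\ge Q$. For $g<Q$, Step 2 defines the recursion, Steps 3 and 4 analyse it, and Step 5 turns it into a sampler and a counter.

### Step 1. Very high density or very high accuracy

Suppose $g\ge Q$, so that $g\ge g_0$. Give every ordered independent $k$-set the weight $\lambda^k/k!$. The total weight is $Z(G)$. Up to rounding to integers, let

$$k^*=\min\{L,K+C_1g\},\qquad b_i=\mu_i+\max\{K-i,0\}+C_2(\sqrt{g\mu_i}+g).$$

Call an ordered $k$-set *bad* if $k>k^*$, or if for some $i<k$ its prefix of length $i$ has more than $b_i$ addable vertices.

For $k\ge K$ we have $z_k\le2^{K-k}z^*$. Given that an ordered $k$-set is independent, the number of vertices addable to its $i$th prefix is $k-i$ plus a binomial variable of mean at most $\mu_i$. By Bernstein's inequality, for any constant $A$ we can choose $C_1$ and then $C_2$ so that the expected bad weight is at most $e^{-Ag}z^*$. By Lemma 1 and Markov's inequality, the bad weight is then at most $e^{-g}Z(G)$ on $\mathcal G$, outside an event of probability $e^{-g}$. These probabilities sum to $O(L^{-r-1})$ over all integers $g\ge g_0$.

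Let $B_k=(\lambda^k/k!)\prod_{i<k}b_i$ and $B=\sum_{k\le k^*}B_k$. For $k\le K$, (2) gives $B_k\le e^{O(g)}z_k$. For $i\ge K$,

$$\frac{\lambda b_i}{i+1}\le\frac34+\frac{O(g)}{i+1}\le\max\Big\{1,\frac{O(g)}{i+1}\Big\}.$$

Thus (3) gives $B\le e^{O(g)}z^*\le e^{O(g)}Z(G)$.

A *trial* picks $k$ with probability $B_k/B$ and builds a set in rounds $i=0,\dots,k-1$. It fails if there are more than $b_i$ addable vertices. Otherwise it adds each addable vertex with probability $1/b_i$, and fails with the remaining probability. Every ordered independent set that is not bad is produced with probability equal to its weight divided by $B$.

A trial therefore succeeds with probability at least $e^{-O(g)}=(\varepsilon/L)^{O(1)}$. A successful trial is within distance $e^{-g}$ of the hard-core distribution. Multiplying the success frequency of polynomially many trials by $B$ estimates $Z(G)$ as required.

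### Step 2. A centred recursion

From now on $g<Q$. Then $Q\asymp\tau/\sqrt\ell$, $g_0=Q$, and $\mu_{K-1}\ge24Q$. Moreover

$$pK^{r-1}\lesssim\ell,\qquad \psi(i+1)-\psi(i)\lesssim1/\tau\quad(i\le2K).\tag{4}$$

In particular, (1) extends to $i=K$.

Fix $t<K$, which will be the number of vertices already chosen by the sampler. All sizes $i,j$ in Steps 2–4 lie between $0$ and $K-t$. Define

$$\nu=Le^{-\psi(t)},\qquad w_j=e^{\psi(t)-\psi(t+j)}.$$

Compute an integer $s\in[\nu/\tau,2\nu/\tau]$ and rationals $\varphi_j\in[\frac1{50},\frac1{25}]\cdot\nu w_j/(j+1)$. By (1) and (4),

$$\nu w_j\gtrsim Ke^{(K-t-j)/\tau},\quad w_{j-1}\asymp w_j,\quad \ell\lesssim s\le L,\quad j\le\tau\ln s,\quad \frac{j^2}{\nu}\lesssim\frac Q{\sqrt\ell}.\tag{5}$$

**Exact identities.** Let $H$ be a hypergraph on $V$ with nonempty, possibly repeated, edges of size at most $r$. Put $\chi_v=0$ if $\{v\}$ is an edge, and $\chi_v=1$ otherwise. The *links* of $v$ are the nonempty sets $e\setminus\{v\}$ for edges $e\ni v$, with multiplicity. We obtain $H-v$ by deleting $v$ and its edges. We obtain $H/v$ by adding the links of $v$ to $H-v$ as edges.

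For a uniform independent $j$-set of $H$, let $f_j(v)$ be the probability that it contains $v$, and $f_j^+(v)$ the probability that $v$ is addable. Put

$$W_j(v)=\chi_v\frac{Z_j(H/v)}{Z_j(H-v)},\qquad \kappa_j(H)=\frac{Z_{j+1}(H)}{Z_j(H)}.$$

Ratios with denominator zero are set to zero. They will always carry weight zero. If $Z_j(H)>0$, then $\sum_vf_j(v)=j$ and

$$f_j(v)=\frac{W_{j-1}(v)}{W_{j-1}(v)+\kappa_{j-1}(H-v)},\quad f_j^+(v)=(1-f_j(v))W_j(v),\quad \kappa_j(H)=\frac{\sum_vf_j^+(v)}{j+1},\tag{6}$$

where the first identity requires $j\ge1$. Adding the links one at a time writes $W_j(v)/\chi_v$, when $\chi_v=1$, as a product of factors $1-\alpha$. Here $\alpha$ is the probability that the random independent set contains the next link. Each $\alpha$ is in turn a product of values of $f$.

**The procedures.** Fig. 1 follows these identities. We write $(F_h(v),F_h^+(v))$ for an output of Estimate at level $h$, and $\tilde F_h(v)$ for an output of Center. Every call uses fresh random bits.

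For $X\in\{F,F^2,F^+\}$, define $\mathrm{Mean}(X_h)$ as follows. For each $l=1,\dots,h$, average $X_l(v)-X_{l-1}(v)$ over $s^{5(h-l+1)}$ independent uniform vertices $v$, and add up these averages. Since $X_0=0$, this is an unbiased estimate of $|V|^{-1}\sum_v\mathbb EX_h(v)$. Since $X_l\in[0,1]$,

$$\operatorname{Var}\mathrm{Mean}(X_h)\le\sum_{l=1}^h\frac{s^{-5(h-l+1)}}{|V|}\sum_v\mathbb E\big(X_l(v)-X_{l-1}(v)\big)^2\le2s^{-5}.\tag{7}$$

```
Estimate_h(H, j, v)
    if h = 0 return (0, 0);   if j = 0 return (0, χ_v)
    W ← Link_{h-1}(H, j-1, v);   W' ← Link_{h-1}(H, j, v)
    F ← W / (W + Ratio_{h-1}(H-v, j-1))
    return (F, (1-F)·W')

Link_h(H, i, v)
    if χ_v = 0 return 0
    H' ← H-v;   P ← 1
    for each link A of v, in uniformly random order
        list A in uniformly random order as u_1, ..., u_a
        if a > i then β ← 0
        else β ← ∏_{b=1..a} Center_h(H'/u_1/.../u_{b-1}, i-b+1, u_b)
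        P ← (1-β)·P;   add the edge A to H'
    return the point of [0,1] closest to P

Center_h(H, j, v)
    if Mean(F_h²) > 5Q/|V| return j/|V|
    return j/|V| + F_h(v) - Mean(F_h)

Ratio_h(H, j)
    return max{ φ_j, |V|·Mean(F_h⁺)/(j+1) }
```

**Fig. 1.** The recursion. Here $V$ is the vertex set of the argument $H$. Center may return negative values.

**Lemma 2 (Centring).** *For every $H$ with $\nu/3\le|V|\le2\nu$, with expectations over the random bits,*

$$\sum_v\mathbb E\tilde F_h(v)=j,\qquad \sum_v\mathbb E\tilde F_h(v)^2\le8Q,\qquad \mathbb E\tilde F_h(v)^2\lesssim1.$$

*Proof.* The first claim holds because Mean is unbiased and the test in Center is independent of the rest. The third follows from (7).

For the second, let $\bar Q=Q/|V|\gtrsim s^{-3/2}$ and $M_2=|V|^{-1}\sum_v\mathbb EF_h(v)^2$. Let $\gamma$ be the probability that Center reaches its last line. The sum is at most $j^2/|V|+|V|(\gamma M_2+2s^{-5})$. If $M_2>6\bar Q$, Chebyshev's inequality gives $\gamma\le2s^{-5}/\bar Q^2\le\bar Q$. Thus $\gamma M_2\le6\bar Q$ in all cases. Each of the other two terms is at most $Q$. □

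### Step 3. A norm for the errors

A *Poisson hypergraph* gives each $a$-subset of $V$ an independent Poisson multiplicity of mean $p_a$, for $1\le a\le r$. For an integer $u\le Q$, we say that it has *depth $u$* if $\nu/2-u\le|V|\le2\nu$ and

$$0\le p_1\le\psi(t+u)-\psi(t),\qquad p\binom t{r-a}\le p_a\le p\binom{t+u}{r-a}\quad(a\ge2).$$

By (5), $|V|-j\ge\nu/3$. An $i$-set is independent with probability $e^{-\Phi(i)}$, where $\Phi(i)=\sum_ap_a\binom ia$. Put $\theta_i=\sum_{a\ge1}p_{a+1}\binom ia$, so that $\Phi(i+1)-\Phi(i)=p_1+\theta_i$. Vandermonde's identity and (4) give

$$w_i/2\le e^{-p_1-\theta_i}\le e^{-\theta_i}\le w_i,\qquad p_{a+1}Q^{a-1}\lesssim1/\tau\quad(a\ge1).\tag{8}$$

Write $Y_j=Z_j/\mathbb EZ_j$. Call $(H,j)$ *regular* if $Z_j>0$ and both of the following hold:

- (R1) Two independently drawn uniform independent $j$-sets share more than $Q/2$ vertices with probability at most $L^{-r}$.
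- (R2) $Y_{j+1}\ge Y_j/4$.

Let $\alpha(A)$ be the probability that a uniform independent $j$-set contains $A$. Then (R1) implies $\sum_{|A|=a}\alpha(A)^2\le Q^a$ for $1\le a\le r$. By (8), (R2) implies $\kappa_j\ge\varphi_j$.

**Lemma 3 (Irregular Inputs).** *At every depth $u\le Q$, we have $\mathbb E[Y_j^2;\,(H,j)\text{ irregular}]\le e^{-10Q}$.*

*Proof.* Two uniform $j$-subsets of $V$ share exactly $i$ vertices with probability at most $(j^2/|V|)^i/i!$. They are then both independent with probability $e^{-2\Phi(j)+\Phi(i)}$. Since $\Phi(i)\le i\Phi(j)/j$, such pairs contribute at most $q^i/i!$ to $\mathbb EY_j^2$, where by (5) and (8)

$$q=\frac{j^2}{|V|}e^{\Phi(j)/j}\lesssim\frac{j^2e^{-j/(2\tau)}}K\lesssim\frac Q{\sqrt\ell}.$$

For $j=0$, take $q=0$. If (R1) fails, then $Z_j^2$ is at most $L^r$ times the number of pairs with overlap above $Q/2$. This case contributes at most $L^r\exp(e^{26}q-13Q)\le e^{-11Q}$.

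Let $\mu=(|V|-j)e^{-p_1-\theta_j}\gtrsim K$. If (R2) fails, at least half of the independent $j$-sets have fewer than $\mu/2$ addable vertices. Condition on two sets $I,I'$ being independent. The vertices outside $I$ are then addable to $I$ independently, each with probability at least $e^{-p_1-\theta_j}$. By Chernoff's bound, this case contributes at most $2e^{-\mu/8}\mathbb EY_j^2\le2e^{q-\mu/8}\le e^{-11Q}$. □

The sampler will meet Poisson hypergraphs that are biased by its earlier choices. We model the bias by a weight. Let $\xi=24\lambda$. A positive function $\omega$ of hypergraphs on $V$ is *stable* if changing the edges through one vertex changes it by a factor of at most $(1+\xi)^2$. It is *tame* if also $\omega\le e^{3Q}$. For a nonnegative function $X(H,j)$, define

$$\|X\|_u=\sup\frac{\mathbb E[\omega Y_j^2X]}{1+\mathbb E[\omega Y_j^2]}.$$

The supremum runs over Poisson hypergraphs of depth $u$, sizes $j$, and tame weights $\omega$.

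Fix such $H,j,\omega$ with $u<Q$, fix a vertex $v$, and write $\mathcal M=1+\mathbb E[\omega Y_j^2]$. Give the links of $v$ independent uniform arrival times in $[0,1]$. Let $H_x$ be $H-v$ together with the links that have arrived by time $x$. Thus $H_0=H-v$ and $H_1=H/v$.

Each $a$-subset of $V\setminus\{v\}$ arrives at rate $p_{a+1}$, independently of $H_0$. So $H_x$ is a Poisson hypergraph with means $p_a+xp_{a+1}$, where $p_{r+1}=0$. It has depth $u+1$, and

$$\mathbb EZ_i(H_x)=e^{-\theta_ix}\,\mathbb EZ_i(H_0),\qquad w_j\,\mathbb EZ_{j-1}(H_0)\asymp\mathbb EZ_{j-1}(H_1)\asymp\frac j\nu\,\mathbb EZ_j(H).\tag{9}$$

Let $\omega_0$ be the value of $\omega$ after deleting the edges through $v$. It depends only on $H_0$, and $\omega_0\asymp\omega$.

**Lemma 4 (Transfer).** *For $i\in\{j-1,j\}$ and $x\in[0,1]$,*

$$\mathbb E[\omega_0Y_i(H_x)^2X(H_x,i)]\lesssim\mathcal M\,\|X\|_{u+1}.$$

*Proof.* Given $H_x$, the hypergraph $H_0$ is obtained by keeping each edge independently, with a probability that depends only on its size. Coupling these choices shows that $\mathbb E[\omega_0\mid H_x]$ is tame. It therefore suffices to prove $M(x):=\mathbb E[\omega_0Y_i(H_x)^2]\lesssim\mathcal M$.

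An arriving link $A$ multiplies $Z_i$ by $1-\alpha(A)$, and $\sum_Ap_{|A|+1}\alpha(A)=\theta_i$ if $Z_i>0$. Hence

$$M'(x)=\mathbb E\Big[\omega_0Y_i(H_x)^2\sum_Ap_{|A|+1}\alpha(A)^2\Big].$$

The inner sum is $O(Q/\tau)\le1$ on regular inputs, and at most $\theta_i\le L$ always. Lemma 3 gives $M'\le M+1$, so $M(x)\lesssim M(0)+1$.

Finally, $Y_j(H_0)\le2Y_j(H)$, and $Y_{j-1}(H_0)\le4Y_j(H_0)$ if $(H_0,j-1)$ is regular. Another application of Lemma 3 gives $M(0)\lesssim\mathcal M$. □

### Step 4. Contraction

Let $h^*$ be the least integer with $s^{h^*}\ge(L/\varepsilon)^c$. Then $s^{h^*}\le(L/\varepsilon)^{c+1}\le e^Q$ and $rh^*\le Q$. Write $\mathbb E_*$ for expectation over the random bits alone. For $h\le h^*$, taking all norms at depth $r(h^*-h)$, define

$$E_h=\Big\|\frac{\sqrt s}\tau\sum_v\mathbb E_*(F_h(v)-f_j(v))^2\Big\|,\qquad E_h^+=\Big\|\frac1{\nu w_j^2}\sum_v\mathbb E_*(F_h^+(v)-f_j^+(v))^2\Big\|,$$

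$$R_h=\big\|\varphi_j^{-2}\,\mathbb E_*(\mathrm{Ratio}_h-\kappa_j)^2\big\|.$$

Define $\tilde E_h$ like $E_h$, with $\tilde F_h$ in place of $F_h$.

**Lemma 5 (Cancellation).** *Let $H$ have depth $u=r(h^*-h-1)$, let $i\in\{j-1,j\}$, and let $\hat W_i=\mathrm{Link}_h(H,i,v)$. Then*

$$\mathbb E\big[(\mathbb E_*\hat W_i^2)^2\,\big|\,H_0\big]\lesssim w_j^4,\tag{10}$$

$$\mathbb E\big[\omega_0Y_i(H_0)^2(\hat W_i-W_i(v))^2\big]\lesssim\mathcal Mw_j^2s^{-1/2}\tilde E_h.\tag{11}$$

*Proof.* If $\chi_v=0$, both $\hat W_i$ and $W_i(v)$ vanish, so we may bound the loop as if it were always run. Let it process the links in order of arrival, and let $P_x$ be the product at time $x$.

Write $\int$ for $\sum_Ap_{|A|+1}\mathbb E_*$, where $\beta=\beta(A)$ is computed on the current $H_x$. Apply Lemma 2 while summing over $u_a$, then $u_{a-1}$, and so on. This gives $\sum_{|A|=a}\mathbb E_*\beta=\binom ia$ and $\sum_{|A|=a}\mathbb E_*\beta^2\le(8Q)^a$. Therefore, for every $H_x$,

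$$\int\beta=\theta_i,\qquad \int\beta^2=O(Q/\tau)\le\tfrac12,\qquad \mathbb E_*\beta^2\lesssim1.\tag{12}$$

Given the arrivals, the mean of $P_1^2$ is a product of factors $1+y$, where $y=\mathbb E_*(\beta^2-2\beta)$. We have $y^2\lesssim\mathbb E_*\beta^2$, so $\int((1+y)^2-1)\le-4\theta_i+O(1)$. Thus the expectation of $\prod(1+y)^2$ given $H_0$ is $O(e^{-4\theta_i})$. Jensen's inequality yields (10).

For (11), put $D_x=Z_i(H_0)P_x-Z_i(H_x)$. Then $D_0=0$ and $Z_i(H_0)|\hat W_i-W_i(v)|\le|D_1|$. An arrival changes $D_x$ by

$$-\beta D_x+Z_i(H_x)(\alpha-\beta).$$

By (12), the second term has integral exactly zero. It follows that

$$\frac d{dx}\mathbb E[\omega_0D_x^2]\le(1-2\theta_i)\,\mathbb E[\omega_0D_x^2]+2\,\mathbb E\Big[\omega_0Z_i(H_x)^2\int(\alpha-\beta)^2\Big].\tag{13}$$

It remains to bound the last term. Let $S_a(H',i)$ be the sum of $\mathbb E_*(\alpha-\beta)^2$ over ordered $a$-tuples of distinct vertices of $H'$. It vanishes if $a>i$. Otherwise split off the first vertex $u_1$, writing $\alpha=f\alpha'$ and $\beta=\tilde F\beta'$. Then $\alpha-\beta=f(\alpha'-\beta')+(f-\tilde F)\beta'$. Since $Z_i(H')f\le Z_{i-1}(H'/u_1)$, Lemma 2 gives, for $a\ge2$,

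$$Z_i(H')^2S_a(H',i)\le2\sum_{u_1}Z_{i-1}(H'/u_1)^2S_{a-1}(H'/u_1,i-1)+2(8Q)^{a-1}Z_i(H')^2S_1(H',i).$$

By Lemma 4, (9) and $i^2/\nu\le Q$,

$$\|S_a\|_{u'}\lesssim Q\|S_{a-1}\|_{u'+1}+Q^{a-1}\|S_1\|_{u'}.$$

As $a\le r-1$, induction gives $\|S_a\|_{u+1}\lesssim Q^{a-1}\tau s^{-1/2}\tilde E_h$. By (8) and Lemma 4, the last term of (13) is therefore

$$O\big(e^{-2\theta_ix}(\mathbb EZ_i(H_0))^2\mathcal Ms^{-1/2}\tilde E_h\big).$$

Integrating (13) proves (11). □

**Lemma 6 (Error and Cost).** *For $h\le h^*$ we have $E_h+E_h^+\le L^3s^{-h/3}$. Moreover, let $T$ count the calls of Estimate in a run of $\mathrm{Estimate}_h(H,j,v)$. At depth $r(h^*-h)$, every stable weight $\omega$ of finite mean satisfies $\mathbb E[\omega T]\le s^{(r+5)h}\,\mathbb E\omega$.*

*Proof.* Consider $\mathrm{Estimate}_{h+1}$. It is exact for $j=0$, so let $j\ge1$. Write $\kappa=\kappa_{j-1}(H_0)$, let $\hat\kappa$ be its estimate, and set

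$$U_i=Z_i(H_0)|\hat W_i-W_i(v)|,\qquad U=Z_{j-1}(H_0)|\hat\kappa-\kappa|/\varphi_{j-1}.$$

We have $Z_j(H)=Z_{j-1}(H_0)(W_{j-1}+\kappa)$ and $Z_j(H)(1-f_j)=Z_j(H_0)$. Using (6) and the identity $\hat W\kappa-W\hat\kappa=(\hat W-W)\hat\kappa+\hat W(\kappa-\hat\kappa)$, we obtain

$$Z_j(H)|F_{h+1}-f_j|\le U_{j-1}+\hat W_{j-1}U,$$

$$Z_j(H)|F_{h+1}^+-f_j^+|\le U_j+U_{j-1}+\hat W_j\hat W_{j-1}U.$$

Given $H$, the three subcalls are independent, and the law of $U$ depends only on $H_0$. Apply (11) to $U_j$ and $U_{j-1}$. Apply (10), Cauchy–Schwarz and Lemma 4 to the terms containing $U$. With (9), this gives

$$\mathbb E[\omega Y_j^2(F_{h+1}-f_j)^2]\lesssim\mathcal M(j/\nu)^2\big(s^{-1/2}\tilde E_h+R_h\big),$$

$$\mathbb E[\omega Y_j^2(F_{h+1}^+-f_j^+)^2]\lesssim\mathcal Mw_j^2\big(s^{-1/2}\tilde E_h+(j/\nu)^2R_h\big).$$

The second line uses $j/\nu\lesssim w_j$. Sum over $v$ and use $j\le\tau\ln s$ and $\nu\asymp s\tau$. For $X_h=E_h+E_h^+$ we get

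$$X_{h+1}\lesssim\frac{\ln^2s}{\sqrt s}\,(\tilde E_h+R_h).\tag{14}$$

We next bound the errors of Center and Ratio on a regular input. Let $e_l=\sum_v\mathbb E_*(F_l-f_j)^2$, and define $e_l^+$ likewise. Use $\bar Q$ and $M_2$ as in Lemma 2.

Given that Center reaches its last line, its summed mean squared error is at most $e_h+|V|\operatorname{Var}\mathrm{Mean}(F_h)$. Otherwise that error is at most $\sum_vf_j(v)^2\le Q$. If $M_2\ge4\bar Q$, the triangle inequality gives $Q\le e_h$. If $M_2<4\bar Q$, the early return has probability at most $\operatorname{Var}\mathrm{Mean}(F_h^2)/\bar Q^2$. By (7), the error of Center is thus at most

$$e_h+O(s^{3/2})\sum_{l=1}^hs^{-5(h-l+1)}(e_l+e_{l-1}).$$

Since $\kappa_j\ge\varphi_j$, the maximum in Ratio cannot increase the error. Splitting into bias and variance, its mean squared error is at most

$$\frac{|V|}{(j+1)^2}\Big(e_h^++2\sum_{l=1}^hs^{-5(h-l+1)}(e_l^++e_{l-1}^+)\Big).$$

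On irregular inputs, both normalized errors are at most $L^3$. By Lemma 3, they contribute at most $e^{-Q}$ to the norms. Hence

$$\tilde E_h+R_h\lesssim X_h+\sum_{l=1}^hs^{2-5(h-l+1)}(X_l+X_{l-1})+e^{-Q}.\tag{15}$$

We have $X_0\le L^3$ and $e^{-Q}\le s^{-h^*}$. Since $s$ is large, (14) and (15) give $X_h\le L^3s^{-h/3}$ by induction.

For the cost, let $T_h$ be the supremum of $\mathbb E[\omega T]/\mathbb E\omega$, so that $T_0=1$. By (4), links arrive at total rate $\sum_ap_{a+1}\binom{|V|-1}a\lesssim s^{r-1}$. Each causes at most $r-1$ calls of Center. As in Lemma 4, passing to $H_x$ replaces $\omega$ by the stable weight $\mathbb E[\omega_0\mid H_x]$ and loses only a constant factor. Each subcall involves fewer than $r$ such passages. Therefore

$$T_{h+1}\lesssim s^{r-1}\sum_{l\le h}s^{5(h-l+1)}T_l,$$

and induction gives $T_h\le s^{(r+5)h}$. □

### Step 5. Sampling and counting

Fix $t<k\le K$ and put $j=k-t$. For an independent $t$-set $J$ of $G$, let $V_J$ be its set of addable vertices. Let $H_J$ be the hypergraph on $V_J$ with edges $e\setminus J$, for the edges $e\subseteq J\cup V_J$ of $G$.

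In a uniformly random ordered independent $k$-set, the first $t$ vertices form $J$ with probability

$$\rho(J)=\frac{Z_j(H_J)}{\binom ktZ_k(G)}.$$

The next vertex is $v$ with probability $q_J(v)=f_j(v)/j$, computed in $H_J$.

Our algorithm runs $\mathrm{Estimate}_{h^*}(H_J,j,v)$ for all $v\in V_J$. It picks the next vertex from the distribution $\hat q_J$ proportional to $F_{h^*}$. It gives up if $|V_J|\notin[\nu/2,2\nu]$, if all values vanish, or after $(L/\varepsilon)^{r+16}s^{(r+5)h^*}$ calls.

This takes polynomial time. Each call uses the output of each subcall a bounded number of times, so the rationals involved have polynomial length. The random choices can be implemented with negligible error.

Counting the distance as $2$ when the algorithm gives up, put

$$\eta_{k,t}=\sum_J\rho(J)\,\mathbb E_*\|\hat q_J-q_J\|_1.$$

We show that

$$\mathbb E[\eta_{k,t};\mathcal G]\lesssim(\varepsilon/L)^{r+15}.\tag{16}$$

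**Atypical prefixes.** Let $\mathcal F_{J,V}$ be the event that $J$ is independent and $V_J=V$. It involves only edges with at most one vertex outside $J$. Given $\mathcal F_{J,V}$, the hypergraph $H_J$ is Poisson, and it has depth $0$ if $|V|\in[\nu/2,2\nu]$. Let $\bar Z_{J,V}$ be the conditional mean of $Z_j(H_J)$, and set

$$\bar\rho(J,V)=\frac{\Pr(\mathcal F_{J,V})\,\bar Z_{J,V}}{\binom kt\,\mathbb EZ_k(G)}.$$

This is the law of $(J,V_J)$ when a random $k$-set is conditioned to be independent and $J$ is a random $t$-subset of it. Under this law, $|V|$ equals $j$ plus a binomial variable with parameters $L-k$ and $e^{-\psi(t)}$.

Call $J$ *typical* if $|V_J|\in[\nu/2,2\nu]$ and $Y_j(H_J)\ge e^{-2Q}$. By Lemma 1 and Chernoff's bound, the expected $\rho$-mass of atypical $J$ on $\mathcal G$ is at most

$$e^Q\big(e^{-\Omega(\nu)}+e^{-2Q}\big)\le2e^{-Q}.$$

**The weight.** Define $\tilde Z_j=\sum_{i\le j}\xi^{i-j}Z_i$. For every hypergraph,

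$$\tilde Z_j(H-v)\le\tilde Z_j(H)\le(1+\xi)\tilde Z_j(H-v).\tag{17}$$

On $\mathcal G$, Lemma 1 gives $\tilde Z_k(G)\le2Z_k(G)$. Put

$$\tilde\rho(J)=\frac{\tilde Z_j(H_J)}{\binom kt\tilde Z_k(G)},\qquad \sigma(J)=\tilde\rho(J)\frac{Z_j(H_J)^2}{\tilde Z_j(H_J)^2},\qquad \omega_J=\min\Big\{e^{3Q},\frac{\bar Z_{J,V_J}\,\mathbb EZ_k(G)}{\tilde Z_j(H_J)\tilde Z_k(G)}\Big\}.$$

Since $\sum_JZ_i(H_J)=\binom{t+i}tZ_{t+i}(G)$, we have $\sum_J\sigma(J)\le\sum_J\tilde\rho(J)\le1$.

Given $\mathcal F_{J,V}$ and $H_J$, we can generate $G$ by completing each edge of $H_J$ with a uniform subset of $J$ of the right size, and drawing the remaining edges independently of $H_J$. Couple these choices and apply (17). This shows that the conditional mean of $\omega_J$ is a tame function of $H_J$, and that the conditional mean of $\tilde\rho(J)$ is a stable one.

**Typical prefixes.** Let $e(H,j)=\sum_v\mathbb E_*(F_{h^*}(v)-f_j(v))^2$. Lemma 6 gives $\|e\|_0\le L^4s^{-h^*/3}$. We always have

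$$\frac{\bar Z_{J,V_J}}{\binom kt\mathbb EZ_k(G)}\,\omega_JY_j(H_J)^2\le\sigma(J).$$

Equality holds for typical $J$ on $\mathcal G$, because the cap in $\omega_J$ is then inactive. Summing over $V$ of the permitted sizes,

$$\mathbb E\Big[\sum_{J\text{ typical}}\sigma(J)e(H_J,j);\mathcal G\Big]\le\sum_{J,V}\bar\rho(J,V)\,\mathbb E[\omega_JY_j^2e\mid\mathcal F_{J,V}]\le\|e\|_0\Big(1+\mathbb E\sum_J\sigma(J)\Big)\le2\|e\|_0.$$

Without the time limit, $\mathbb E_*\|\hat q_J-q_J\|_1\le2\sqrt{L\,e(H_J,j)}$. On $\mathcal G$ we have $\rho\le2\sqrt{\tilde\rho\,\sigma}$. By Cauchy–Schwarz, typical prefixes therefore contribute $O(\sqrt{L\|e\|_0})\lesssim(\varepsilon/L)^{r+15}$ to (16).

Also $\rho\le2\tilde\rho$ on $\mathcal G$. By the cost bound in Lemma 6 and Markov's inequality, the time limit contributes $O((\varepsilon/L)^{r+15})$. This proves (16).

**Conclusion.** Average $\eta_{k,t}$ over the multiplicities, so that it depends only on the simple hypergraph. Apply Markov's inequality to (16) and sum over $k$, $t$ and the powers of two $\varepsilon$. With probability $1-O(L^{-r-1})$, we have $\eta_{k,t}\le(\varepsilon/L)^{10}$ for all of them.

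Couple the algorithm step by step with the exact process that uses $q_J$. They differ with probability at most $L(\varepsilon/L)^{10}$. Along the exact process $v_0,\dots,v_{k-1}$, with prefixes $J_t$,

$$\prod_tq_{J_t}(v_t)=\frac1{k!\,Z_k(G)},\qquad \mathbb E\sum_t\Big|\frac{\hat q_{J_t}(v_t)}{q_{J_t}(v_t)}-1\Big|\le L(\varepsilon/L)^{10}.$$

So a run yields a nearly uniform independent $k$-set. It also yields the estimate $\hat Z_k=1/(k!\prod_t\hat q_{J_t}(v_t))$, which has relative error at most $\varepsilon/10$ except with probability $\varepsilon/(10L)$.

Sizes above $K$ can be ignored. By (4) and the choice of $K$, we have $z_{i+1}/z_i\le3/4$ for $\Omega(\tau)$ indices $i$ immediately below $K$. Hence $\sum_{k>K}z_k\le z_K\le e^{-3Q}z^*$. By Lemma 1 and Markov's inequality, these sizes carry at most a fraction $e^{-Q}$ of $Z(G)$, with probability $1-O(L^{-r-1})$.

We output $\sum_{k\le K}\lambda^k\hat Z_k$ as the estimate of $Z(G)$. To sample, we choose $k$ with probability proportional to $\lambda^k\hat Z_k$ and generate a fresh $k$-set. Together with Step 1, this proves Theorem 1. □

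## 5 Outlook

For random self strings at a fixed distance from the input, monomial detectors can be sampled and approximately counted within one polynomial bound once the density exceeds a constant. This carries out Textor's sampling programme, in the average case, for the detector type he proposed. The constants are large, and we do not claim that the algorithm is practical.

The proof uses two properties of the model. Self strings are generated independently, and all detectors with the same number of wildcards that match $m$ are equally likely to match a random self string. Other matching rules have symmetries of this kind and may admit a similar centring. For monomials, two restrictions remain.

**Open Problem.** Does Theorem 1 hold for $\lambda=1$ without a lower bound on $N$, and for $r$ growing with $L$, with runtime polynomial in $L$, $N$ and $1/\varepsilon$?

## References

1. Forrest, S., Perelson, A.S., Allen, L., Cherukuri, R.: Self-nonself discrimination in a computer. In: IEEE Symposium on Research in Security and Privacy, pp. 202–212 (1994)
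2. Liśkiewicz, M., Textor, J.: Negative selection algorithms without generating detectors. In: GECCO 2010, pp. 1047–1054 (2010)
3. Textor, J.: Efficient negative selection algorithms by sampling and approximate counting. In: PPSN 2012, LNCS 7491, pp. 32–41 (2012)
4. Sly, A.: Computational transition at the uniqueness threshold. In: FOCS 2010, pp. 287–296 (2010)
5. Ding, J., Mossel, E.: Mixing under monotone censoring. Electronic Communications in Probability 19(46), 1–6 (2014)
6. Chen, Y., with an appendix by Peres, Y.: Mixing time under monotone censoring. arXiv:2609.16515 (2026)
7. Hermon, J., Sly, A., Zhang, Y.: Rapid mixing of hypergraph independent set. arXiv:1610.07999 (2016)
8. Bezáková, I., Galanis, A., Goldberg, L.A., Guo, H., Štefankovič, D.: Approximation via correlation decay when strong spatial mixing fails. arXiv:1510.09193 (2015)
9. He, K., Wu, K., Yang, K.: Improved bounds for sampling solutions of random CNF formulas. arXiv:2207.11892 (2022)
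10. Chen, X., Chen, Z., Chen, Z., Yin, Y., Zhang, X.: Rapid mixing on random regular graphs beyond uniqueness. arXiv:2504.03406 (2025)
11. Schiller, L.: Glauber dynamics for antiferromagnetic spin systems on $G(n,d/n)$: rapid mixing up to uniqueness for colorings and beyond uniqueness for Potts and hard-core. arXiv:2611.12444 (2026)
12. Sampling independent sets on random regular graphs throughout non-reconstruction. arXiv:2612.25081 (2026)
13. Chen, Z., Wang, C., Zhang, X.: Zero-freeness for random regular graphs up to the replica symmetry breaking threshold. arXiv:2610.40510 (2026)
14. Galanis, A., Zhang, X.: Sampling colourings of $G(n,d/n)$ down to non-reconstruction. arXiv:2611.40185 (2026)
15. Sampling solutions of random $k$-SAT up to the reconstruction threshold. arXiv:2612.35227 (2026)
16. Rasmussen, L.E.: Approximately counting cliques. Random Structures & Algorithms 11, 395–411 (1997)
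17. Dixit, K., Fürer, M.: Counting cliques and clique covers in random graphs. arXiv preprint (2014)
18. Weitz, D.: Counting independent sets up to the tree threshold. In: STOC 2006, pp. 140–149 (2006)
19. Kesten, H., Stigum, B.P.: Additional limit theorems for indecomposable multidimensional Galton–Watson processes. Annals of Mathematical Statistics 37, 1463–1481 (1966)
20. Giles, M.B.: Multilevel Monte Carlo path simulation. Operations Research 56, 607–617 (2008)
21. Hutzenthaler, M., Jentzen, A., Kruse, T., Nguyen, T.A., von Wurstemberger, P.: Overcoming the curse of dimensionality in the numerical approximation of semilinear parabolic partial differential equations. Proceedings of the Royal Society A 476, 20190630 (2020)
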